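# A SHORT PROOF FOR ERROR-FEEDBACK STOCHASTIC APPROXIMATION WITH TWO TIME SCALES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two-time-scale stochastic approximation solves a pair of coupled equations from noisy evaluations. The paper *Error-Feedback Meets Stochastic Approximation with Two Time Scales* shows that the method tolerates compression, local updates, and delays: it converges almost surely, and its weighted mean-square error is $\mathcal O(1/T+H^2/T^2)$, where $H$ measures the perturbation. We give a short, self-contained proof of all three theorems. A weighted sum of two unsquared distances contracts under the noiseless update. Once the accumulated noise is subtracted from the iterate, noise and communication error enter this contraction through a single triangle inequality. One induction then gives the rate, and the same inequality gives almost sure convergence. The proof also bounds the last iterate, and it needs neither bounded noise nor a differentiable inner solution map.

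## 1 INTRODUCTION

Two-time-scale stochastic approximation (TTSA) looks for a common zero of two operators $f:\mathbb R^{d_0}\times\mathbb R^{d_1}\to\mathbb R^{d_0}$ and $g:\mathbb R^{d_0}\times\mathbb R^{d_1}\to\mathbb R^{d_1}$ by iterating

$$x_{k+1}=x_k+\alpha_k\big(f(x_k,y_k)+\xi_k\big),\qquad y_{k+1}=y_k+\beta_k\big(g(x_k,y_k)+\psi_k\big),$$

where $\xi_k$ and $\psi_k$ are noise terms. Algorithms for bilevel and compositional optimization are typical examples. In a distributed implementation, messages may be compressed with quality $\delta$, agents may synchronize only every $K$ rounds, or updates may arrive $\tau$ rounds late. Theorems 1–3 of Anonymous (n.d.), henceforth the *source paper*, give the rate $\mathcal O(1/T+H^2/T^2)$ in these settings, with $H=1/\delta$, $K$, and $\tau$ respectively.

The main difficulty is that $y_k$ tracks a target $y^*(x_k)$ which moves with the noise. The source paper expands the squared tracking error, linearizes $y^*$, and estimates the cross terms among noise, drift, and communication error. Its argument takes seven lemmas and a separate summation for each algorithm. This suggests a question:

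> *Can the coupling of the two variables be dealt with before noise and communication enter the analysis?*

We show that it can, and that the rest of the proof then concerns a single sequence.

### 1.1 MAIN CONTRIBUTIONS

**1) A deterministic treatment of the coupling.** The function $V(x,y)=\theta|x-x^*|+|y-y^*(x)|$ is Lipschitz and contracts under a noiseless step (Lemma 1). This is the only place where $x$ and $y$ are estimated separately. No derivative of $y^*$ appears.

**2) One induction for three algorithms.** A pathwise inequality for $V$ and an induction on two scalars prove a general bound (Proposition 1). They replace the coupled mean-square recursions and the weighted double sums of the source paper. Each algorithm then needs a check of a few lines.

**3) The full statements under weaker hypotheses.** We recover all three rates and all the almost sure limits. We also obtain a last-iterate bound, assuming only that $y^*$ is Lipschitz and that the noise has bounded second moments.

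### 1.2 RELATED WORK

#### 1.2.1 TWO-TIME-SCALE STOCHASTIC APPROXIMATION

For unperturbed TTSA with proportional step sizes, Shen & Chen (2022) obtained the rate $\mathcal O(1/k)$ using smoothness of $y^*$, and the source paper follows their approach. Huang et al. (2024) removed smoothness at the cost of logarithmic factors.

The closest proofs to ours are those of Chandak (2025; 2026). Both subtract an averaged noise sequence from the iterate, a device due to Bravo & Cominetti (2024), and both use induction. **We take this device from those works.** Chandak (2025) proves the rate $\mathcal O(1/k)$ for TTSA without smoothness, through two coupled mean-square recursions. Chandak (2026) treats a single sequence that contracts in an arbitrary norm, and inequality (9) below is an analogue of his pathwise drift inequality. Neither treats compression, local updates, or delays.

Chandak (2025) also observes that stacking the two variables is inconclusive, because strong monotonicity of the stacked operator is not available. Lemma 1 makes stacking work by replacing the norm with the nonlinear function $V$. Combining a slow error with a tracking error is classical in singular perturbation theory (Saberi & Khalil, 1984), and Cothren et al. (2023) give estimates in unsquared norms for continuous-time systems. Nguyen & Maguluri (2023) study stochastic approximation with general nonsmooth Lyapunov functions.

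#### 1.2.2 ERROR-FEEDBACK FRAMEWORK

Virtual iterates come from Mania et al. (2017) and Stich et al. (2018). Stich & Karimireddy (2020) used them to treat compression, local updates, and delays together for stochastic gradient descent. Our Lemmas 2–4 are their estimates in substance, including the separation of drift from noise, and we reprove them. Adibi et al. (2024) use induction for single-sequence stochastic approximation with delays. For the three TTSA theorems considered here, the only earlier proof we know is the source paper's. We use none of its lemmas.

## 2 PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm. The constants in Assumptions 1–3 are positive, and the inequalities hold for all arguments.

**Assumption 1.** *The equation $g(x,y)=0$ has a unique solution $y^*(x)$ for each $x$, and $|y^*(x)-y^*(x')|\le L_*|x-x'|$.*

**Assumption 2.** *The map $x\mapsto f(x,y^*(x))$ is $L$-Lipschitz, and*

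$$|f(x,y)-f(x',y')|\le L_f(|x-x'|+|y-y'|),\qquad |g(x,y)-g(x',y')|\le L_g(|x-x'|+|y-y'|).$$

**Assumption 3.** *With $z^*=(x^*,y^*(x^*))$ denoting the common zero of $f$ and $g$,*

$$\langle x-x^*,f(x,y^*(x))\rangle\le-\lambda_f|x-x^*|^2,\qquad \langle y-y^*(x),g(x,y)\rangle\le-\lambda_g|y-y^*(x)|^2.$$

There are $n$ agents. The evaluation made by agent $i$ in round $k$ has noise $(\xi_{k,i},\psi_{k,i})$. Let $\mathcal F_k$ be generated by all the randomness of rounds $0,\dots,k-1$.

**Assumption 4.** *The variables $\xi_{k,i}$ and $\psi_{k,i}$ have conditional mean zero given $\mathcal F_k$, with $\mathbb E|\xi_{k,i}|^2\le\sigma_\xi^2$ and $\mathbb E|\psi_{k,i}|^2\le\sigma_\psi^2$.*

**Remark 1.** These assumptions follow from Assumptions 1–4 of the source paper, where $L_*$ is called $L_{y,0}$. That paper additionally requires a Lipschitz derivative of $y^*$ and independent, almost surely bounded noise.

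Bold letters denote arrays $\mathbf Z=(Z_1,\dots,Z_n)$ indexed by the agents. Maps act on arrays entrywise, and a single vector is identified with a constant array. Put

$$\operatorname{av}\mathbf Z=\frac1n\sum_iZ_i,\qquad \|\mathbf Z\|^2=\frac1n\sum_i\mathbb E|Z_i|^2.$$

Then $\|\cdot\|$ is an $L^2$ norm, and

$$\|\mathbf Z\|^2=\|\operatorname{av}\mathbf Z\|^2+\|\mathbf Z-\operatorname{av}\mathbf Z\|^2.\tag{1}$$

## 3 ERROR-FEEDBACK FOR THE STACKED ITERATION

We take $\beta_k=\gamma\alpha_k$, where

$$\theta=\max\Big\{1+L_*,\ \frac{4LL_*}{\lambda_f}\Big\},\qquad \gamma\ge\frac{2(\theta+L_*)L_f+\lambda_f/2}{\lambda_g}.\tag{2}$$

Stack the variables as $z=(x,y)$, $F=(f,\gamma g)$, and $\zeta_{k,i}=(\xi_{k,i},\gamma\psi_{k,i})$. The map $F$ vanishes at $z^*$ and is Lipschitz with constant $\ell=2(L_f+\gamma L_g)$. The noise satisfies $\|\boldsymbol\zeta_k\|^2\le\sigma^2:=\sigma_\xi^2+\gamma^2\sigma_\psi^2$.

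**Lemma 1.** *Under Assumptions 1–3, the function $V(z)=\theta|x-x^*|+|y-y^*(x)|$ is $2\theta$-Lipschitz and satisfies $|z-z^*|\le V(z)\le2\theta|z-z^*|$. Moreover,*

$$V(z+\alpha F(z))\le\Big(1-\frac{\lambda_f\alpha}{4}\Big)V(z)\qquad\text{for }0\le\alpha\le\bar\alpha:=\min\Big\{\frac{\lambda_f}{L^2},\frac{\lambda_g}{\gamma L_g^2}\Big\}.$$

In particular, the error measure of the source paper obeys

$$\mathcal E(z):=|y-y^*(x)|^2+|x-x^*|^2\le V(z)^2\le4\theta^2|z-z^*|^2.\tag{3}$$

By a *scheme* we mean a sequence of square-integrable, $\mathcal F_k$-measurable arrays $\mathbf z_k$, with all agents starting at a deterministic point $z_0$. In round $k$ the agents observe $\mathbf G_k=F(\mathbf z_k)+\boldsymbol\zeta_k$. The *virtual iterate* applies these observations at once:

$$\bar z_0=z_0,\qquad \bar z_{k+1}=\bar z_k+\alpha_k\operatorname{av}\mathbf G_k.\tag{4}$$

We say that the scheme has *memory* $H\ge1$ if $\|\mathbf z_k-\bar z_k\|^2\le m_k$ for every $k$, where

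$$m_0=0,\qquad m_{k+1}=\Big(1-\frac1{2H}\Big)m_k+4\alpha_k^2\big(H\|F(\mathbf z_k)\|^2+\sigma^2\big).\tag{5}$$

Fix $a\ge8/\lambda_f$, put $b=2\theta(a\ell+1)$, and fix $C\ge\max\{28,\,20a\ell b,\,a/\bar\alpha\}$. None of these constants depends on $H$. The step sizes are

$$\kappa=CH,\qquad w_k=k+\kappa,\qquad \alpha_k=\frac a{w_k},\qquad \beta_k=\gamma\alpha_k,\tag{6}$$

so both are $\Theta(1/(k+H))$. Write $W_T=\sum_{k=0}^Tw_k$ and $R=|z_0-z^*|$.

**Proposition 1.** *Suppose Assumptions 1–4 hold. A scheme with memory $H$ and step sizes (6) satisfies, for all $k\ge0$ and $T\ge1$,*

$$\|\mathbf z_k-z^*\|^2\le25b^2\Big(\frac{a^2\sigma^2}{w_k}+\frac{R^2\kappa^3}{w_k^3}\Big),\tag{7}$$

$$\frac1{W_T}\sum_{k=0}^{T-1}w_k\|\mathbf z_k-z^*\|^2\le50b^2\Big(\frac{a^2\sigma^2}{T}+\frac{2R^2C^2H^2}{T^2}\Big).\tag{8}$$

*Furthermore, $z_{k,i}\to z^*$ almost surely for every $i$.*

The appendix contains all proofs. Constants hidden by $\mathcal O(\cdot)$ below are independent of $T$, $H$, and $n$.

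**Remark 2.** The source paper asserts its bounds for some weight offset that is at least $16/\delta$, $4K$, or $4\tau$. Our $\kappa\ge28H$ meets each requirement. Moreover, the proof of (8) applies to the weights $k+\kappa'$ for any $0<\kappa'\le\kappa$, including those three values.

## 4 TTSA WITH COMPRESSED COMMUNICATION

In this setting all agents evaluate at the server's iterate, so $z_{k,i}=z_k$. Each agent keeps the part of its message that compression discards.

**Algorithm 1.** Start with $\mathbf e_0=0$ and repeat

$$\mathbf v_k=\mathbf e_k+\alpha_k\mathbf G_k,\qquad \mathbf e_{k+1}=\mathbf v_k-\mathcal Q[\mathbf v_k],\qquad z_{k+1}=z_k+\operatorname{av}\mathcal Q[\mathbf v_k].$$

The compressor acts separately on each agent's $x$ and $y$ blocks. Like the two algorithms that follow, this is the source paper's algorithm of the same number in stacked notation.

**Assumption 5.** *There is $\delta\in(0,1]$ such that $\mathbb E_{\mathcal Q}|\mathcal Q[v]-v|^2\le(1-\delta)|v|^2$ for every $v$. The expectation is over the fresh randomness of the call.*

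**Lemma 2.** *Under Assumptions 1–5, Algorithm 1 has memory $1/\delta$.*

**Theorem 1.** *Suppose Assumptions 1–5 hold, and run Algorithm 1 with (6) and $H=1/\delta$. Then*

$$\frac1{W_T}\sum_{k=0}^{T-1}w_k\,\mathbb E\big[|y_k-y^*(x_k)|^2+|x_k-x^*|^2\big]=\mathcal O\Big(\frac1T+\frac1{\delta^2T^2}\Big).$$

*Both $|y_k-y^*(x_k)|$ and $|x_k-x^*|$ tend to zero almost surely.*

## 5 TTSA WITH LOCAL UPDATES

Now each agent has its own iterate, and the iterates are averaged every $K\ge1$ rounds.

**Algorithm 2.** Start all agents at $z_0$ and repeat

$$\mathbf z_{k+1}=\begin{cases}\operatorname{av}(\mathbf z_k+\alpha_k\mathbf G_k)&\text{if }K\text{ divides }k+1,\\ \mathbf z_k+\alpha_k\mathbf G_k&\text{otherwise.}\end{cases}$$

Averaging preserves the mean, so the virtual iterate is $\bar z_k=(\bar x_k,\bar y_k)=\operatorname{av}\mathbf z_k$.

**Lemma 3.** *Under Assumptions 1–4, Algorithm 2 has memory $K$.*

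**Theorem 2.** *Suppose Assumptions 1–4 hold, and run Algorithm 2 with (6) and $H=K$. Then*

$$\frac1{W_T}\sum_{k=0}^{T-1}w_k\,\mathbb E\Big[|\bar y_k-y^*(\bar x_k)|^2+|\bar x_k-x^*|^2+\frac1n\sum_i\big(|\bar y_k-y_{k,i}|^2+|\bar x_k-x_{k,i}|^2\big)\Big]=\mathcal O\Big(\frac1T+\frac{K^2}{T^2}\Big).$$

*Every squared distance inside the expectation tends to zero almost surely.*

## 6 TTSA WITH DELAYS

Here $n=1$, and each update is applied $\tau\ge1$ rounds after it is computed.

**Algorithm 3.** Set $z_{k+1}=z_k$ for $k<\tau$, and $z_{k+1}=z_k+\alpha_{k-\tau}G_{k-\tau}$ for $k\ge\tau$.

**Lemma 4.** *Under Assumptions 1–4, Algorithm 3 has memory $\tau$.*

**Theorem 3.** *Suppose Assumptions 1–4 hold, and run Algorithm 3 with (6) and $H=\tau$. Then*

$$\frac1{W_T}\sum_{k=0}^{T-1}w_k\,\mathbb E\big[|y_k-y^*(x_k)|^2+|x_k-x^*|^2\big]=\mathcal O\Big(\frac1T+\frac{\tau^2}{T^2}\Big).$$

*Both $|y_k-y^*(x_k)|$ and $|x_k-x^*|$ tend to zero almost surely.*

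**Remark 3.** In each theorem, using (7) in place of (8) bounds the expected error at time $k$ by $\mathcal O\big(1/(k+H)+H^3/(k+H)^3\big)$, without averaging over time.

## 7 CONCLUSION AND FUTURE WORK

With proportional step sizes, TTSA is a single iteration with a Lipschitz Lyapunov function. Its tolerance of compression, local updates, and delays follows from that fact and one induction. Proposition 1 uses only the Lipschitz continuity of $F$, its zero $z^*$, and the conclusions of Lemma 1. Extending the result to more than two sequences therefore reduces to constructing the corresponding function $V$.

## REFERENCES

A. Adibi, N. Dal Fabbro, L. Schenato, S. Kulkarni, H. V. Poor, G. J. Pappas, H. Hassani, and A. Mitra. Stochastic approximation with delayed updates: Finite-time rates under Markovian sampling. arXiv:2402.11800, 2024.

Anonymous. Error-feedback meets stochastic approximation with two time scales. Manuscript, n.d.

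M. Bravo and R. Cominetti. Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds. *SIAM Journal on Control and Optimization*, 2024.

S. Chandak. $O(1/k)$ finite-time bound for non-linear two-time-scale stochastic approximation. arXiv:2504.19375, 2025.

S. Chandak. Concentration and mean-square bounds for contractive stochastic approximation: A unified elementary approach. arXiv:2607.17595, 2026.

L. Cothren, F. Bullo, and E. Dall'Anese. Online feedback optimization and singular perturbation via contraction theory. arXiv:2310.07966, 2023.

Y. Huang, Z. Wu, S. Ma, and Q. Ling. Single-timescale multi-sequence stochastic approximation without fixed point smoothness: Theories and applications. arXiv:2410.13743, 2024.

H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM Journal on Optimization*, 2017.

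H. H. Nguyen and S. T. Maguluri. Stochastic approximation for nonlinear discrete stochastic control: Finite-sample bounds. arXiv:2304.11854, 2023.

A. Saberi and H. Khalil. Quadratic-type Lyapunov functions for singularly perturbed systems. *IEEE Transactions on Automatic Control*, 1984.

H. Shen and T. Chen. A single-timescale analysis for stochastic approximation with multiple coupled sequences. arXiv:2206.10414, 2022.

S. U. Stich, J.-B. Cordonnier, and M. Jaggi. Sparsified SGD with memory. *NeurIPS*, 2018.

S. U. Stich and S. P. Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates. *Journal of Machine Learning Research*, 21(237):1–36, 2020.

D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.

# APPENDIX

## A. PROOFS FOR THE STACKED ITERATION

### A.1. PROOF OF LEMMA 1

Put $p=|x-x^*|$ and $s=|y-y^*(x)|$, so that $V(z)=\theta p+s$. Then $|z-z^*|\le(1+L_*)p+s\le V(z)$. The Lipschitz constant of $V$ is at most $\theta+L_*+1\le2\theta$, and $V(z^*)=0$ gives the upper bound.

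If $\langle u,h\rangle\le-\lambda|u|^2$, $|h|\le M|u|$, and $0\le t\le\lambda/M^2$, then $|u+th|^2\le(1-\lambda t)|u|^2$, and hence

$$|u+th|\le(1-\lambda t/2)|u|.$$

Apply this with $(u,h,t)=(x-x^*,\,f(x,y^*(x)),\,\alpha)$ and with $(u,h,t)=(y-y^*(x),\,g(x,y),\,\gamma\alpha)$. Let $p^+,s^+$ be the two distances at $z+\alpha F(z)$. Since $|f(x,y)-f(x,y^*(x))|\le L_fs$, the variable $x$ moves by at most $\alpha(Lp+L_fs)$, and

$$p^+\le\Big(1-\frac{\alpha\lambda_f}2\Big)p+\alpha L_fs,\qquad s^+\le\Big(1-\frac{\alpha\gamma\lambda_g}2\Big)s+\alpha L_*(Lp+L_fs).$$

Therefore, by (2),

$$V(z)-(\theta p^++s^+)\ge\alpha\Big(\frac{\theta\lambda_f}2-LL_*\Big)p+\alpha\Big(\frac{\gamma\lambda_g}2-(\theta+L_*)L_f\Big)s\ge\frac{\alpha\lambda_f}4(\theta p+s).\qquad\square$$

### A.2. PROOF OF PROPOSITION 1

**A pathwise inequality.** Define

$$U_k=\frac a{w_k-1}\sum_{j<k}\operatorname{av}\boldsymbol\zeta_j,\qquad u_k=\bar z_k-U_k,\qquad \varepsilon_{k,i}=|z_{k,i}-\bar z_k|+|U_k|.$$

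Since $U_{k+1}=(1-1/w_k)U_k+\alpha_k\operatorname{av}\boldsymbol\zeta_k$, subtracting from (4) cancels the current noise:

$$u_{k+1}=u_k+\alpha_k\operatorname{av}F(\mathbf z_k)+U_k/w_k.$$

As $|z_{k,i}-u_k|\le\varepsilon_{k,i}$, the point $u_{k+1}$ lies within $(a\ell+1)\operatorname{av}\boldsymbol\varepsilon_k/w_k$ of $u_k+\alpha_kF(u_k)$. By (6), $\alpha_k\le\bar\alpha$ and $\lambda_f\alpha_k/4\ge2/w_k$. Lemma 1 thus gives

$$V(u_{k+1})\le\Big(1-\frac2{w_k}\Big)V(u_k)+\frac b{w_k}\operatorname{av}\boldsymbol\varepsilon_k,\qquad |z_{k,i}-z^*|\le V(u_k)+\varepsilon_{k,i}.\tag{9}$$

**The rate.** Let $\rho_k=(a^2\sigma^2/w_k+R^2\kappa^3/w_k^3)^{1/2}$. Martingale differences are orthogonal, and $kw_k\le(w_k-2)w_k\le(w_k-1)^2$. Hence

$$\|U_k\|^2\le\frac{a^2\sigma^2k}{(w_k-1)^2}\le\frac{a^2\sigma^2}{w_k}\le\rho_k^2.$$

Also $\rho_{k+1}^2\ge(1+1/w_k)^{-3}\rho_k^2$, so Bernoulli's inequality gives

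$$\rho_{k+1}\ge\Big(1-\frac3{2w_k}\Big)\rho_k,\qquad \rho_{k+1}^2\ge\Big(1-\frac3{w_k}\Big)\rho_k^2.$$

We prove by induction that

$$\|V(u_k)\|\le4b\rho_k\qquad\text{and}\qquad m_k\le\rho_k^2.\tag{10}$$

For $k=0$, we have $V(u_0)\le2\theta R\le b\rho_0$ and $m_0=0$. Assume (10) at time $k$. Then $\|\boldsymbol\varepsilon_k\|\le\sqrt{m_k}+\|U_k\|\le2\rho_k$. Taking norms in (9), and using (1) and $b\ge2$, yields

$$\|V(u_{k+1})\|\le\Big(1-\frac2{w_k}+\frac1{2w_k}\Big)4b\rho_k\le4b\rho_{k+1},\qquad \|\mathbf z_k-z^*\|\le5b\rho_k.$$

Insert $\|F(\mathbf z_k)\|\le5b\ell\rho_k$ and $\alpha_k^2\sigma^2\le\rho_k^2/w_k$ into (5):

$$m_{k+1}\le\Big(1-\frac1{2H}+\frac{100a^2\ell^2b^2H}{w_k^2}+\frac4{w_k}\Big)\rho_k^2\le\Big(1-\frac1{4H}+\frac4{w_k}\Big)\rho_k^2\le\Big(1-\frac3{w_k}\Big)\rho_k^2\le\rho_{k+1}^2.$$

The second inequality uses $w_k\ge20a\ell bH$, and the third uses $w_k\ge28H$. This closes the induction and proves (7). Bound (8) follows because $W_T\ge T^2/2$ and

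$$\sum_{k<T}w_k\rho_k^2\le a^2\sigma^2T+R^2\kappa^3\sum_{k\ge0}w_k^{-2}\le a^2\sigma^2T+2R^2\kappa^2.$$

**Almost sure convergence.** We use two textbook facts (Williams, 1991, Chapter 12). A martingale bounded in $L^2$ converges almost surely. Kronecker's lemma states that if $0<w_k\uparrow\infty$ and $\sum_kv_k/w_k$ converges, then $w_k^{-1}\sum_{j\le k}v_j\to0$. Since $\sum_k\sigma^2/w_k^2<\infty$, these apply with $v_k=\operatorname{av}\boldsymbol\zeta_k$ and give $U_k\to0$ almost surely.

By (7), $\|F(\mathbf z_k)\|$ is bounded, so the last term of (5) is summable. Since $1-1/(2H)<1$, it follows that $\sum_km_k<\infty$. Thus $\sum_k|z_{k,i}-\bar z_k|^2$ has finite expectation for each $i$. Consequently $\varepsilon_{k,i}\to0$ almost surely.

Finally, (9) implies $w_kV(u_{k+1})\le(w_k-1)V(u_k)+b\operatorname{av}\boldsymbol\varepsilon_k$, which telescopes to

$$V(u_{k+1})\le\frac{(\kappa-1)V(u_0)+b\sum_{j\le k}\operatorname{av}\boldsymbol\varepsilon_j}{k+\kappa}.$$

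The right side tends to zero almost surely, because averages of a null sequence tend to zero. The second inequality in (9) now gives $z_{k,i}\to z^*$. $\square$

## B. PROOFS FOR ALGORITHM 1

In all three algorithms, the iterates and stored errors at time $k$ are $\mathcal F_k$-measurable by construction. They are square-integrable by induction, since $F$ is Lipschitz and, for Algorithm 1, Assumption 5 holds.

*Proof of Lemma 2.* The sequence $z_k+\operatorname{av}\mathbf e_k$ satisfies (4), so it equals $\bar z_k$. By (1), $\|z_k-\bar z_k\|\le\|\mathbf e_k\|$. Apply Assumption 5 to both blocks, and note that $\boldsymbol\zeta_k$ is orthogonal to every square-integrable $\mathcal F_k$-measurable array. This gives

$$\begin{aligned}\|\mathbf e_{k+1}\|^2&\le(1-\delta)\|\mathbf e_k+\alpha_kF(z_k)\|^2+\alpha_k^2\sigma^2\\&\le\Big(1-\frac\delta2\Big)\|\mathbf e_k\|^2+\alpha_k^2\Big(\frac2\delta\|F(z_k)\|^2+\sigma^2\Big),\end{aligned}$$

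where the second line uses $|u+v|^2\le(1+\delta/2)|u|^2+(1+2/\delta)|v|^2$. Comparison with (5) for $H=1/\delta$ shows that $\|\mathbf e_k\|^2\le m_k$. $\square$

*Proof of Theorem 1.* Combine Lemma 2, Proposition 1, and (3). $\square$

## C. PROOFS FOR ALGORITHMS 2 AND 3

Both algorithms use the following estimate, valid for any scheme. If $0\le s\le k$ and $k-s\le H$, then

$$\Big\|\sum_{j=s}^{k-1}\alpha_j\mathbf G_j\Big\|^2\le2\sum_{j=s}^{k-1}\alpha_j^2\big(H\|F(\mathbf z_j)\|^2+\sigma^2\big)\le m_k.\tag{11}$$

For the first inequality, separate drift from noise by $|u+v|^2\le2|u|^2+2|v|^2$, then use Cauchy–Schwarz for the drift and orthogonality for the noise. For the second, unroll (5). Each term $\alpha_j^2(H\|F(\mathbf z_j)\|^2+\sigma^2)$ with $s\le j<k$ appears in $m_k$ with coefficient

$$4\Big(1-\frac1{2H}\Big)^{k-1-j}\ge4\Big(1-\frac{k-1-j}{2H}\Big)\ge2.$$

*Proof of Lemma 3.* All agents agree at time $s=K\lfloor k/K\rfloor$. Hence $\mathbf z_k-\bar z_k=\mathbf D-\operatorname{av}\mathbf D$, where $\mathbf D=\sum_{j=s}^{k-1}\alpha_j\mathbf G_j$. Apply (1) and then (11) with $H=K$. $\square$

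*Proof of Theorem 2.* By (3) and (1), the expectation in the theorem is

$$\mathbb E\,\mathcal E(\bar z_k)+\|\mathbf z_k-\bar z_k\|^2\le4\theta^2\big(\|\bar z_k-z^*\|^2+\|\mathbf z_k-\bar z_k\|^2\big)=4\theta^2\|\mathbf z_k-z^*\|^2.$$

Lemma 3 and Proposition 1 give the rate. They also show that every $z_{k,i}$, and hence $\bar z_k$, tends to $z^*$ almost surely, which gives the stated limits. $\square$

*Proof of Lemma 4.* The difference $\bar z_k-z_k$ is the sum of the updates not yet applied, namely $\sum_{j=s}^{k-1}\alpha_jG_j$ with $s=\max\{0,k-\tau\}$. Apply (11) with $H=\tau$. $\square$

*Proof of Theorem 3.* Combine Lemma 4, Proposition 1, and (3). $\square$
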